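# Which Square Root? Recovering the Impact Matrix of a Time-Varying Multivariate Causal Process

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gaussian quasi-likelihood estimates the time-varying covariance of a multivariate causal process. It leaves the square root of that covariance, the impact matrix of the shocks, undetermined at every date. We show that, for processes in conditional correlation form, the customary assumption of i.i.d. shocks can remove most of this ambiguity. A continuous impact curve is identified up to one constant orthogonal matrix if and only if the shock law has finitely many orthogonal symmetries. The components of the shock may be dependent. Suppose also that the nonzero entries of each row are linearly independent functions of time, and that no two shocks affect the same set of variables. Then the curve is the unique sparsest one up to order and sign, so its zeros need not be known. With six moments, $k\ge2$ bounded derivatives and regular dynamics, one estimator recovers the impact of each shock $j$, up to the constant matrix, at the sup-norm rate $\{\log(T\lambda_j)/(T\lambda_j)\}^{k/(2k+1)}$ whenever $T\lambda_j\to\infty$. Here $\lambda_j$ measures how much the shock law changes under rotations that move shock $j$. The bound is uniform over shock laws. It is minimax for every sufficiently small $\lambda_j$, even against estimators that know the law.

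## 1 Introduction

Vector autoregressions and multivariate GARCH models both write the forecast error as a matrix times a vector of standardized shocks. Second moments determine this matrix only up to an orthogonal factor. The factor is irrelevant for forecasting variances, but it decides which shock moves which variable.

With time-varying coefficients, the undetermined factor becomes a function of time. Gao, Peng, Wu and Yan (2024), GPWY hereafter, develop estimation and simultaneous inference for time-varying multivariate causal processes. Related univariate theory is in Karmakar, Richter and Wu (2022) and Bardet, Doukhan and Wintenberger (2022). The errors in the two examples of GPWY are $\omega(\tau_t)\varepsilon_t$ and $\Omega^{1/2}(\tau_t)\varepsilon_t$, with i.i.d. $\varepsilon_t$, and their Gaussian criterion estimates $\Omega=\omega\omega^\top$. If the matrix is constant, the choice of square root is absorbed by the unknown law of $\varepsilon_t$. If it moves, one law has to serve at all dates. Can the data then tell which square root is in use, and how accurately?

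Existing identification schemes add further assumptions. One may impose $m(m-1)/2$ known restrictions at each date (Primiceri, 2005; see Rubio-Ramírez, Waggoner and Zha, 2010, for the order condition). One may restrict how the impact matrix changes (Bacchiocchi and Fanelli, 2015; Lewis, 2021). One may also assume independent non-Gaussian components (Comon, 1994; Lanne, Meitz and Saikkonen, 2017). This last route has been extended to GARCH models by Hafner, Herwartz and Maxand (2022) and to parametric regime-dependent impact matrices by Virolainen (2024). Mesters and Zwiernik (2024) relax independence to zero restrictions on higher moments or cumulants. Hoesch, Lee and Mesters (2024) allow for nearly Gaussian shocks when the coefficients are constant. We know of no corresponding theory for a nonparametric impact curve and an unrestricted joint shock law.

We study the following subclass of the processes of GPWY:
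$$
x_t=\mu(z_{t-1};\theta(\tau_t))+s(z_{t-1};\theta(\tau_t))\odot\eta_t,\qquad \eta_t=\omega(\tau_t)\varepsilon_t .\tag{1.1}
$$
Here $x_t\in\mathbb R^m$ with $m\ge2$, $z_t=(x_t,x_{t-1},\ldots)$ and $\tau_t=\max(t,0)/T$. We observe $x_1,\ldots,x_T$. The functions $\mu$ and $s$ are known and give the conditional means and standard deviations. The rows of $\omega(\tau)$ have unit length, so $\Omega=\omega\omega^\top$ is the conditional correlation matrix. The $\varepsilon_t$ are i.i.d. with law $F$, mean zero and covariance $I_m$. The curves $\theta,\omega$ and the law $F$ are unknown. The class contains the causal forms that GPWY give for both of their examples.

**Example 1** (VARMA form). Let $\mu(z;\vartheta)=c(\vartheta)+\sum_{l\ge1}A_l(\vartheta)z_l$, where $z_l$ is the $l$th lag in $z$, and let $s$ be a subvector of $\vartheta$.

**Example 2** (GARCH form). Let $\mu=0$ and $s\odot s=c(\vartheta)+\sum_{l\ge1}\Psi_l(\vartheta)(z_l\odot z_l)$.

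We obtain four results.

1. We characterize what is identified about $\omega(\cdot)$, shock by shock.
2. We give a necessary and sufficient condition for unknown zeros to remove the remaining constant matrix, when the nonzero entries of each row are linearly independent. As few as $m-1$ zeros can suffice.
3. We construct an estimator and a conservative confidence set whose accuracy adapts to the identification strength of each shock.
4. We prove a matching minimax lower bound for the estimator.

Several ideas have precedents. Gulrajani and Hashimoto (2022) use the absence of symmetries to identify a linear map between two distributions. Duffy and Mavroeidis (2026) obtain identification up to an orthogonal matrix in time-invariant nonlinear autoregressions. Our condition on rows resembles the span condition of Zheng, Ng and Zhang (2022) for nonlinear independent component analysis. Fitting by sums over all intervals goes back to Nemirovski (1985), and scale-dependent calibration appears in Dümbgen and Spokoiny (2001). The main new tool is a stability inequality (Lemma B.3). It rests on an exact linear equation for the relative angular velocity of two candidate curves. No linearization is needed, so it remains sharp when identification is weak or partial.

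Section 2 states the results and Section 3 concludes. Proofs are in the appendices.

We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|_p$ for the $L^p$ norm and $\odot$ for the entrywise product. The vectors $e_1,\ldots,e_m$ are the standard basis, and $\mathcal O$ is the group of orthogonal $m\times m$ matrices. Positive constants $c,C$ may change from line to line.

## 2 Identification, Estimation and Asymptotics

Section 2.1 treats identification, Section 2.2 the estimator and its optimality, and Section 2.3 inference. Section 2.4 returns to the examples.

### 2.1 Identification

In this subsection, a *pair* $(\omega,F)$ consists of a continuous curve of invertible matrices with unit rows and a law with mean zero and covariance $I_m$. Two pairs are *equivalent* if they give the same law of $\omega(\tau)\varepsilon_1$ for every $\tau\in[0,1]$. Equivalent pairs generate the same law of $\{\eta_t\}$, and hence of the data.

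Let $\mathcal G(F)$ be the group of orthogonal matrices that preserve $F$, and let $\varphi$ be the characteristic function of $F$. With $w(u)=(1+|u|^2)^{-m-4}$, define the *strength* of shock $j$ by
$$
\lambda_j(F)=\inf\Big\{\int|u^\top A\nabla\varphi(u)|^2w(u)\,du:\ A^\top=-A,\ |Ae_j|=1\Big\},
$$
and put $\lambda(F)=\min_j\lambda_j(F)$. These numbers are bounded by a constant depending only on $m$.

**Theorem 2.1.** *Let $(\omega,F)$ be a pair.*

1. *A pair $(\tilde\omega,\tilde F)$ is equivalent to it if and only if $\tilde\omega(\tau)=\omega(\tau)Q(\tau)O$ and $\tilde F$ is the law of $O^\top\varepsilon_1$, for some $O\in\mathcal O$ and some continuous path $Q$ in $\mathcal G(F)$ with $Q(0)=I_m$.*
2. *Every such path satisfies $Q(\tau)e_j\equiv e_j$ if and only if $\lambda_j(F)>0$.*
3. *The curve $\omega$ is identified up to a constant orthogonal matrix if and only if $\mathcal G(F)$ is finite. This holds if and only if $\lambda(F)>0$.*

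Thus, when $\lambda_j(F)>0$, knowing the impact of shock $j$ at one date determines it at all dates. The condition is weaker than the usual independence assumption.

**Proposition 2.1.** *If shock $j$ is non-Gaussian and independent of the vector of remaining shocks, then $\lambda_j(F)>0$. If $m-1$ strengths are positive, then all are. For $m=2$, $\lambda(F)>0$ if and only if $F$ is not spherical.*

For instance, let $Z$ be standard normal and $S$ an independent symmetric sign. The law of $(Z,SZ)$ has positive strength, although its components are Gaussian and dependent.

We next remove the constant matrix. Call $\omega$ *faithful* if, in each row, the entries that are not identically zero are linearly independent functions. The *support* of shock $j$ is $\{i:\omega_{ij}\not\equiv0\}$.

**Theorem 2.2.** *Let $\mathcal G(F)$ be finite and $\omega$ faithful. Among the curves of all equivalent pairs, the faithful ones are exactly those with the fewest entries that are not identically zero. They all equal $\omega$ up to the order and signs of the columns if and only if the $m$ supports are distinct.*

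Every faithful triangular curve qualifies, whatever the ordering of the variables. So does a faithful curve whose only zeros are the $m-1$ entries $\omega_{12},\omega_{23},\ldots,\omega_{m-1,m}$. Time variation is essential, since a constant row with two nonzero entries is not faithful.

### 2.2 Estimation

Fix an integer $k\ge2$ and a constant $L$. GPWY work with $k=3$.

**Assumption 1.**

1. $\omega\in\mathcal W$, the set of $C^k$ curves with unit rows for which $\omega^{-1}$ and the first $k$ derivatives of $\omega$ are bounded by $L$.
2. $F\in\mathcal F$, the set of laws with mean zero, covariance $I_m$ and $\|\varepsilon_1\|_6\le L$.

No density is required, and Gaussian laws are allowed.

For the dynamics, fix weights $\chi_l\ge0$ with $\sum_l l\chi_l<\infty$. Put $|z|_\chi=\sum_l\chi_l|z_l|$, $K(z)=1+|z|_\chi$ and
$$
\pi(z;\vartheta)=\Big(\frac{\mu}{K},\ \frac{\mu\odot\mu+s\odot s}{K^2}\Big)(z;\vartheta).
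$$

**Assumption 2.** For a constant $L_1$, the following hold.

1. The curve $\theta$ is $L_1$-Lipschitz with values in a compact convex set $\Theta\subset\mathbb R^d$. The entries of $s$ are at least $1/L_1$. The $\vartheta$-derivatives of $\mu$ and $s$ of orders $0$ to $3$ are bounded by $L_1K(z)$. The functions $\mu$, $s$ and $\nabla_\vartheta\pi$ are $L_1$-Lipschitz in $z$ for $|\cdot|_\chi$.
2. Each $x_t$, $t\le T$, is a function of $(\varepsilon_t,\varepsilon_{t-1},\ldots)$, and $\|x_t\|_6\le L_1$. For each $\tau$ there is a stationary causal process $\tilde x_t(\tau)$ with
$$\|x_t-\tilde x_t(\tau)\|_2\le L_1(|\tau_t-\tau|+T^{-1}),\qquad 1\le t\le T,$$
whose $L^2$ functional dependence coefficients (Wu, 2005) sum to at most $L_1$.
3. With $\tilde z_t(\tau)=(\tilde x_t(\tau),\tilde x_{t-1}(\tau),\ldots)$, for all $\tau$ and $\vartheta$,
$$E|\pi(\tilde z_0(\tau);\vartheta)-\pi(\tilde z_0(\tau);\theta(\tau))|^2\ge|\vartheta-\theta(\tau)|^2/L_1 .$$

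Part 1 is a smoothness condition. Part 2 is the stationary approximation that GPWY obtain from contraction and decay conditions in their Propositions 2.1 and 2.2. Part 3 says, in quantitative form, that the conditional means and variances identify $\theta$.

From now on, constants and $O_P$ statements are uniform over all models satisfying Assumptions 1 and 2 with given $m,k,L,L_1,\Theta,\chi$. In particular, $F$ may change with $T$.

For a smooth function $g:\mathbb R^m\to\mathbb C$, define the Hilbert norms
$$
\|g\|_{(l)}^2=|\nabla^2g(0)|^2+\sum_{i=0}^{l}\int|u|^{2i}|\nabla^ig(u)|^2w(u)\,du,\qquad l=0,1,2.
$$
For a curve $\tau\mapsto g(\tau)$ of such functions, let
$$
[g]_T=\sup_I\ \frac{\sqrt T\,\big\|\int_Ig(\tau)\,d\tau\big\|_{(2)}}{\sqrt{|I|\log(e/|I|)}},
$$
where $I$ ranges over subintervals of $[0,1]$ of length $|I|\ge T^{-1/3}$. Let $f_{\omega,F}(\tau)$ be the function $u\mapsto\varphi(\omega(\tau)^\top u)$. Write $z_t^c=(x_t,\ldots,x_1,0,\ldots)$ and $K_t=K(z^c_{t-1})$. Blocks below consist of consecutive dates, and their lengths differ by at most one.

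**Step 1.** Split the sample into $\lceil T^{1/4}\rceil$ long blocks. On each, compute a minimizer $\check\theta$ over $\Theta$ of
$$\sum_t|Y_t-\pi(z^c_{t-1};\vartheta)|^2,\qquad Y_t=(x_t/K_t,\ x_t\odot x_t/K_t^2).$$

**Step 2.** Split the sample into $\lceil T^{1/3}\rceil$ short blocks. On each, take $\check\theta$ from the long block containing its first date. Form the residuals $y_t=\{x_t-\mu(z^c_{t-1};\check\theta)\}/s(z^c_{t-1};\check\theta)$ entrywise. Standardize each coordinate by its block mean and standard deviation, using the block length as divisor, and call the result $\hat\eta_t$. A constant coordinate is set to zero.

**Step 3.** Let $\hat f(\tau)$ be the empirical characteristic function of the $\hat\eta_t$ in the short block containing $\lceil T\tau\rceil$. Let $(\hat\omega,\hat F)\in\mathcal W\times\mathcal F$ be a measurable choice that brings $[\hat f-f_{\hat\omega,\hat F}]_T$ within $1$ of its infimum.

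The estimator uses neither $\mathcal G(F)$ nor the strengths. Its rate is expressed by
$$
\psi(x)=\Big\{\frac{\log(e+x)}{e+x}\Big\}^{k/(2k+1)}.
$$

**Theorem 2.3.** *Let Assumptions 1 and 2 hold.*

1. *There is a random $O\in\mathcal O$ such that, for all $j=1,\ldots,m$,*
$$\sup_{\tau\in[0,1]}|\{\hat\omega(\tau)O-\omega(\tau)\}e_j|=O_P\big(\psi(T\lambda_j(F))\big).$$
2. *The characteristic function $\hat\varphi$ of $\hat F$ satisfies*
$$\min_{O\in\mathcal O}\|\hat\varphi(O^\top\cdot)-\varphi\|_{(0)}=O_P\big(T^{-1/2}+\psi(T\lambda(F))^2\big).$$

Each shock is recovered at its own rate, even if other shocks are unidentified. For fixed $F$ with finite $\mathcal G(F)$ and $k=3$, the curve is estimated at rate $(\log T/T)^{3/7}$ and the shock law at rate $T^{-1/2}$. If $\omega(\tau^*)e_j$ is known at one date $\tau^*$, part 1 shows that $\hat\omega(\tau)\hat\omega(\tau^*)^{-1}\omega(\tau^*)e_j$ estimates $\omega(\tau)e_j$ uniformly at rate $\psi(T\lambda_j(F))$.

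The rate in part 1 is minimax already without dynamics, that is, in (1.1) with $\mu=0$ and $s=(1,\ldots,1)^\top$.

**Theorem 2.4.** *Let $L$ be sufficiently large in terms of $m$, and suppose that $\eta_1,\ldots,\eta_T$ are observed. There are constants $\lambda_0,c,C,T_0>0$ with the following property. For each $\lambda\in(0,\lambda_0]$ there is an $F\in\mathcal F$, with independent components and all strengths equal to $\lambda$, such that the following hold for $T\ge T_0$, even if $F$ is known.*

1. *For each $j$ and every estimator $\bar\omega$ with values in $\mathcal W$,*
$$\sup_{\omega\in\mathcal W}\Pr\Big(\min_{O\in\mathcal O}\sup_\tau|\{\bar\omega(\tau)O-\omega(\tau)\}e_j|\ge c\,\psi(T\lambda)\Big)\ge\frac14 .$$
2. *There are two fixed faithful curves in $\mathcal W$, one lower and one upper triangular, with different collections of supports, between which every test has error probabilities summing to at least $\frac12e^{-CT\lambda}$.*

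### 2.3 Inference

**Recovering the zeros.** Let $\omega_{i\cdot}$ be the $i$th row of $\omega$, and put $\Gamma_i(\omega)=\int_0^1\omega_{i\cdot}^\top\omega_{i\cdot}\,d\tau$. Given $\gamma>0$, let $\hat P_i$ project onto the eigenvectors of $\Gamma_i(\hat\omega)$ with eigenvalues above $\gamma/2$. Let $\hat O$ be an orthogonal matrix of eigenvectors of $\hat P=\sum_i2^{i-1}\hat P_i$.

**Corollary 2.1.** *Let Assumptions 1 and 2 hold and $T\lambda(F)\to\infty$. Suppose that $\omega$ is faithful with distinct supports, and that the nonzero eigenvalues of every $\Gamma_i(\omega)$ are at least the fixed number $\gamma$. Then, for a random signed permutation matrix $\Pi$,*
$$\sup_\tau|\hat\omega(\tau)\hat O-\omega(\tau)\Pi|=O_P\big(\psi(T\lambda(F))\big).$$
*With probability tending to one, the binary digits of the rounded eigenvalues of $\hat P$ give the $m$ supports exactly.*

By part 2 of Theorem 2.4, the condition $T\lambda(F)\to\infty$ cannot be weakened when $\gamma$ is small.

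**Simultaneous inference.** For any sequence $c_T\to\infty$, define
$$
\mathcal C_T=\{\tilde\omega\in\mathcal W:\ [\hat f-f_{\tilde\omega,\tilde F}]_T\le c_T\text{ for some }\tilde F\in\mathcal F\}.
$$

**Corollary 2.2.** *Under Assumptions 1 and 2, the following event has probability tending to one uniformly. The set $\mathcal C_T$ contains $\omega$, and each $\tilde\omega\in\mathcal C_T$ admits an $O\in\mathcal O$ with*
$$\sup_\tau|\{\tilde\omega(\tau)O-\omega(\tau)\}e_j|\le Cc_T\,\psi(T\lambda_j(F)),\qquad j=1,\ldots,m.$$

Coverage requires no identification condition on $F$. The set also tests a proposed square root, such as the Cholesky or the symmetric one: reject if no member of $\mathcal C_T$ has that form. The size tends to zero. The power tends to one if the distance of $\omega$ from that form, modulo $\mathcal O$, is of larger order than $c_T\psi(T\lambda(F))$.

### 2.4 Examples

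**Example 1 (Cont.)** If $c$ has three bounded derivatives, the $A_l$ and their first three derivatives decay geometrically, and $s$ is bounded away from zero, then the conditions on $\mu,s,\pi$ in Assumption 2.1 hold with geometric weights. For autoregressions, all of Assumption 2 follows from stability.

**Proposition 2.2.** *Let $\mu=a+\sum_{l\le p}A_lz_l$ and $\vartheta=(a,A_1,\ldots,A_p,s)$, with $\Theta$ compact and convex and $s$ positive on $\Theta$. Let $\theta$ be Lipschitz, and let the companion matrix at each $\theta(\tau)$ have spectral radius at most $\rho<1$. Then Assumption 2 holds for large $T$, uniformly over $(\omega,F)\in\mathcal W\times\mathcal F$.*

**Example 2 (Cont.)** In a GARCH model, the entries of $\Psi_l$ are polynomials of degree at most $l$ in the free parameters, with nonnegative coefficients. They therefore satisfy the derivative bound below when those parameters are bounded away from zero.

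**Proposition 2.3.** *Suppose that $c$ has entries bounded away from zero and three bounded derivatives. Suppose that each entry $\alpha$ of $\Psi_l$ satisfies $0\le\alpha\le C\rho^l$, with $\rho<1$, and $|\nabla^i_\vartheta\alpha|\le Cl^i\alpha$ for $i\le3$. Then the conditions on $\mu,s,\pi$ in Assumption 2.1 hold with $\chi_l=l^3\rho^{l/2}$.*

For two markets with correlation $\sin a(\tau)$, where $|a|<\pi/2$, three natural square roots are
$$
\begin{pmatrix}1&0\\ \sin a&\cos a\end{pmatrix},\qquad
\begin{pmatrix}\cos\frac a2&\sin\frac a2\\ \sin\frac a2&\cos\frac a2\end{pmatrix},\qquad
\begin{pmatrix}\cos a&\sin a\\ 0&1\end{pmatrix}.
$$
They describe transmission from the first market, symmetric transmission, and transmission from the second. Neighbouring matrices differ by a rotation through $a(\tau)/2$. By Theorem 2.1, the three are distinguishable exactly when the correlation is not constant and the shock law is not spherical. GPWY report a rising correlation between the Chinese and U.S. stock markets. Within the model, such a rise identifies which of the three holds, provided the shocks are not spherical.

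## 3 Conclusions

When the covariance changes over time, identically distributed shocks carry information about its square root. For processes of the form (1.1), we have characterized that information and found the minimax rate at which the impact curve can be recovered.

The results rely on the shock law being constant over time. The lower bound concerns the least favourable law of a given strength, and particular laws may allow faster rates. The estimator uses $k$ and $L$ and solves a nonconvex problem, and we have not studied it numerically. The confidence set is conservative. Bands with an exact asymptotic level under weak identification remain open.

## References

Bacchiocchi, E. and Fanelli, L. (2015). Identification in structural vector autoregressive models with structural changes, with an application to US monetary policy. *Oxford Bull. Econ. Statist.* 77, 761–779.

Bardet, J.-M., Doukhan, P. and Wintenberger, O. (2022). Contrast estimation of time-varying infinite memory processes. *Stochastic Process. Appl.* 152, 32–85.

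Comon, P. (1994). Independent component analysis, a new concept? *Signal Processing* 36, 287–314.

Duffy, J. A. and Mavroeidis, S. (2026). Identification in (endogenously) nonlinear SVARs is easier than you think. arXiv:2604.07718.

Dümbgen, L. and Spokoiny, V. (2001). Multiscale testing of qualitative hypotheses. *Ann. Statist.* 29, 124–152.

Einmahl, U. and Li, D. (2008). Characterization of LIL behavior in Banach space. *Trans. Amer. Math. Soc.* 360, 6677–6693.

Gao, J., Peng, B., Wu, W. B. and Yan, Y. (2024). Time-varying multivariate causal processes. *J. Econometrics* 240, 105671. Numbering follows arXiv:2206.00409.

Gulrajani, I. and Hashimoto, T. (2022). Identifiability conditions for domain adaptation. *Proceedings of ICML.*

Hafner, C. M., Herwartz, H. and Maxand, S. (2022). Identification of structural multivariate GARCH models. *J. Econometrics* 227, 212–227.

Hoesch, L., Lee, A. and Mesters, G. (2024). Locally robust inference for non-Gaussian SVAR models. *Quantitative Economics* 15, 523–570.

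Karmakar, S., Richter, S. and Wu, W. B. (2022). Simultaneous inference for time-varying models. *J. Econometrics* 227, 408–428.

Lanne, M., Meitz, M. and Saikkonen, P. (2017). Identification and estimation of non-Gaussian structural vector autoregressions. *J. Econometrics* 196, 288–304.

Lewis, D. J. (2021). Identifying shocks via time-varying volatility. *Rev. Econ. Stud.* 88, 3086–3124.

Mesters, G. and Zwiernik, P. (2024). Non-independent components analysis. *Ann. Statist.* 52, 2506–2528.

Nemirovski, A. (1985). Nonparametric estimation of smooth regression functions. *Soviet J. Comput. Systems Sci.* 23, 1–11.

Primiceri, G. E. (2005). Time varying structural vector autoregressions and monetary policy. *Rev. Econ. Stud.* 72, 821–852.

Rubio-Ramírez, J. F., Waggoner, D. F. and Zha, T. (2010). Structural vector autoregressions: theory of identification and algorithms for inference. *Rev. Econ. Stud.* 77, 665–696.

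Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation.* Springer.

Virolainen, S. (2024). Identification by non-Gaussianity in structural threshold and smooth transition vector autoregressive models. arXiv:2404.19707.

Wu, W. B. (2005). Nonlinear system theory: another look at dependence. *Proc. Natl. Acad. Sci. USA* 102, 14150–14154.

Zheng, Y., Ng, I. and Zhang, K. (2022). On the identifiability of nonlinear ICA: sparsity and beyond. *Advances in Neural Information Processing Systems* 35.

## Appendix A

### A.1 Technical Tools

**Linear changes of variable.** For a matrix $B$, define
$$U_Bg(u)=g(B^\top u),\qquad \mathcal L_Bg(u)=u^\top B\nabla g(u).$$
Then $U_AU_B=U_{AB}$ and $f_{\omega,F}=U_\omega\varphi$. If $B(\tau)$ is differentiable and invertible, and $W=B^{-1}B'$, the chain rule gives
$$
(U_B)'=U_B\mathcal L_W,\qquad (U_{B^{-1}})'=-\mathcal L_WU_{B^{-1}}.\tag{A.1}
$$
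If $g$ has Hessian $H$ at zero, then $U_Bg$ and $\mathcal L_Bg$ have Hessians $BHB^\top$ and $BH+HB^\top$ there. Also, $w(B^\top u)/w(u)$ is bounded above and below when $B$ and $B^{-1}$ are bounded. Hence, for such $B$ and any matrix $X$,
$$
\|U_Bg\|_{(l)}\le C\|g\|_{(l)}\quad(l\le2),\qquad \|\mathcal L_Xg\|_{(l-1)}\le C|X|\,\|g\|_{(l)}\quad(l=1,2).\tag{A.2}
$$

Write $X=A+S$ with $A$ skew and $S$ symmetric. The Hessian of $\mathcal L_X\varphi$ at zero is $-2S$, so $|S|\le\|\mathcal L_X\varphi\|_{(0)}$. It follows that $\sqrt{\lambda_j(F)}\,|Ae_j|\le\|\mathcal L_A\varphi\|_{(0)}\le C\|\mathcal L_X\varphi\|_{(0)}$. Since $\lambda_j(F)\le C$,
$$
\sqrt{\lambda_j(F)}\,|Xe_j|\le C\|\mathcal L_X\varphi\|_{(0)}\quad\text{for every matrix }X.\tag{A.3}
$$

**The feature map.** Let $\mathbb H$ be the separable Hilbert space obtained by completion under $\|\cdot\|_{(2)}$. Let $\Phi(x)\in\mathbb H$ be the function $u\mapsto e^{iu^\top x}$. Since $(1+|u|)^8w(u)$ is integrable,
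$$
\|\nabla_x^l\Phi(x)\|_{(2)}\le C(1+|x|^2),\qquad l=0,1,2.\tag{A.4}
$$

**Probability inequalities.** We use three known results.

- (Einmahl and Li, 2008.) Let $S_l$ be the partial sums of $N$ independent centred elements $\xi_t$ of a separable Hilbert space, and put $v=\sum_tE\|\xi_t\|^2$. Then, for $x>0$,
$$\Pr\Big(\max_{l\le N}\|S_l\|\ge2\sqrt v+x\Big)\le e^{-x^2/(3v)}+Cx^{-3}\sum_tE\|\xi_t\|^3.\tag{A.5}$$
- (Wu, 2005.) An average of $N$ consecutive terms of a stationary causal process has standard deviation at most $N^{-1/2}$ times the sum of its $L^2$ dependence coefficients.
- (Tsybakov, 2009, Chapter 2.) Among $N\ge2$ laws with pairwise Kullback–Leibler divergences at most $D$, every test has maximal error probability at least $1-(D+\log2)/\log N$. Between two such laws, the error probabilities sum to at least $e^{-D}/2$.

### A.2 Proofs of the Main Results

**Proof of Theorem 2.1.**

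(1). Suppose the pairs are equivalent. Let $\tilde\varepsilon\sim\tilde F$ and $B=\omega^{-1}\tilde\omega$. Then $B(\tau)\tilde\varepsilon\sim F$ for every $\tau$, and comparing covariances shows that $B(\tau)$ is orthogonal. Put $O=B(0)$ and $Q=BO^\top$. Then $O^\top\varepsilon_1\sim\tilde F$ and $Q(\tau)\varepsilon_1\sim F$. The converse follows by substitution.

(2). The group $\mathcal G(F)$ is closed, so it is a compact Lie group. By (A.1), its Lie algebra is $\mathfrak g=\{A\text{ skew}:\mathcal L_A\varphi=0\}$. On a finite-dimensional space, one seminorm dominates a positive multiple of another exactly when its kernel is contained in the other's kernel. Thus $\lambda_j(F)>0$ if and only if $Ae_j=0$ for all $A\in\mathfrak g$.

In that case the identity component of $\mathcal G(F)$, which is generated by $\exp\mathfrak g$, fixes $e_j$. Every admissible path lies in this component. Otherwise $Q(\tau)=e^{\tau A}$ moves $e_j$ for some $A\in\mathfrak g$.

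(3). All admissible paths are constant if and only if $\mathfrak g=\{0\}$. By the preceding argument this is equivalent to $\lambda(F)>0$. By compactness it is equivalent to finiteness of $\mathcal G(F)$. ∎

**Proof of Proposition 2.1.** Take $j=1$ and write $\varphi(u_1,v)=\varphi_1(u_1)\varphi_2(v)$. Let $\ell_1=\log\varphi_1$ on the largest interval around zero where $\varphi_1\ne0$, and let $\ell_2=\log\varphi_2$ near zero.

Suppose that $A\in\mathfrak g$ has first column $(0,a^\top)^\top$ with $a\ne0$. Differentiating $u^\top A\nabla\log\varphi=0$ in $u_1$ gives
$$(a^\top v)\,\ell_1''(u_1)=a^\top\nabla\ell_2(v).$$
So $\ell_1''$ is constant, and $\varphi_1(u_1)=e^{-u_1^2/2}$ on the interval. By continuity the interval is $\mathbb R$, contradicting non-Gaussianity.

The second claim holds because a skew matrix with $m-1$ zero columns is zero. For $m=2$, the algebra $\mathfrak g$ is nonzero exactly when $F$ is invariant under all plane rotations. ∎

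**Proof of Theorem 2.2.** By Theorem 2.1, the equivalent curves are $\omega O$ with $O\in\mathcal O$. We have $\Gamma_i(\omega O)=O^\top\Gamma_i(\omega)O$. Row $i$ of $\omega O$ therefore has at least $\operatorname{rank}\Gamma_i(\omega)$ nonzero entries, with equality exactly when they are linearly independent. This proves the first claim.

Equality also holds exactly when the range of $\Gamma_i(\omega O)$ is a coordinate subspace. Let $P_i$ project onto the range of $\Gamma_i(\omega)$. By faithfulness, $P_i$ is diagonal with $j$th entry $1\{\omega_{ij}\not\equiv0\}$. Hence $\omega O$ is faithful if and only if every $O^\top P_iO$ is diagonal.

Put $P=\sum_i2^{i-1}P_i$. Its $j$th diagonal entry is the binary code of the support of shock $j$, so its eigenspaces are the joint eigenspaces of the $P_i$. Thus $\omega O$ is faithful if and only if the columns of $O$ are eigenvectors of $P$. This forces $O$ to be a signed permutation exactly when the codes are distinct. ∎

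**Proof of Theorem 2.3.** By Step 3, the triangle inequality and Lemma B.2,
$$[f_{\omega,F}-f_{\hat\omega,\hat F}]_T\le2[\hat f-f_{\omega,F}]_T+1=O_P(1).$$
Both parts now follow from Lemma B.3. ∎

**Proof of Theorem 2.4.**

*The shock law.* Let $\phi$ be the standard normal density. Choose a nonzero smooth compactly supported function $b$ that is orthogonal to $1,x,x^2$ in $L^2(\phi)$. For small $\kappa>0$, let $F_\kappa$ have density $\prod_i\phi(x_i)\{1+\kappa b(x_i)\}$. It belongs to $\mathcal F$.

Let $\varphi_\kappa$ be its characteristic function, and let $\varphi^{(1)}$ be the Fourier transform of $\{\prod_i\phi(x_i)\}\sum_ib(x_i)$. For skew $A$,
$$\mathcal L_A\varphi_\kappa=\kappa\mathcal L_A\varphi^{(1)}+O(\kappa^2|A|)\quad\text{in }\|\cdot\|_{(0)}.$$
If $\mathcal L_A\varphi^{(1)}=0$, then $\sum_ib(x_i)$ is invariant under $e^{\tau A}$, so $\sum_ib'(x_i)(Ax)_i=0$. Differentiating in $x_i$ and $x_l$, for $i\ne l$, gives $A_{il}\{b''(x_i)-b''(x_l)\}=0$. Hence $A=0$.

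It follows that $\lambda_j(F_\kappa)\asymp\kappa^2$. The strengths are equal by exchangeability and continuous in $\kappa$. So we can choose $\kappa\asymp\sqrt\lambda$ to make them equal $\lambda$.

The function $\prod_i\{1+\kappa b(x_i)\}$ is bounded away from zero and has gradient $O(\kappa)$. Bounding the Kullback–Leibler divergence by the $\chi^2$ divergence gives
$$
\mathrm{KL}(O_1\varepsilon_1,O_2\varepsilon_1)\le C\lambda|O_1-O_2|^2,\qquad O_1,O_2\in\mathcal O.\tag{A.6}
$$

(1). Let $N=\lceil4\psi(T\lambda)^{-1/k}\rceil$ and $h=1/N$. Take a nonzero smooth $\beta$ supported in $(0,1)$ and a skew $A$ with $Ae_j\ne0$. Define
$$\omega_l(\tau)=\exp\{ah^k\beta(\tau/h-l)A\},\qquad l=0,\ldots,N-1.$$
For a small constant $a>0$, these curves lie in $\mathcal W$. They satisfy $\omega_l(0)=I_m$ and $\sup_\tau|(\omega_l-\omega_{l'})e_j|\ge cah^k$ for $l\ne l'$.

For large $T$ we have $Th\ge1$. By (A.6), the pairwise divergences are at most
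$$Ca^2T\lambda h^{2k+1}\le Ca^2\log(e+T\lambda)\le\tfrac14\log N$$
if $a$ is small. Since $N\ge4$, every test has maximal error probability at least $1/4$.

Suppose that $\bar\omega\in\mathcal W$ has loss at most $\delta$ for both $\omega_l$ and $\omega_{l'}$, attained at $O$ and $O'$. Evaluating at $\tau=0$ gives $|(O-O')e_j|\le2L\delta$. Hence $\sup_\tau|(\omega_l-\omega_{l'})e_j|\le C\delta$. A loss below a small multiple of $h^k\asymp\psi(T\lambda)$ therefore determines $l$, and the claim follows.

(2). Take the two triangular matrices of Section 2.4 with $a(\tau)=\tau$, and complete each by an identity block. They are faithful and have different collections of supports. They share the same $\Omega(\tau)$, so they differ by an orthogonal right factor at each date. By (A.6), the divergence between the two samples is at most $CT\lambda$. The two-point bound of Section A.1 finishes the proof. ∎

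**Proof of Corollary 2.1.** Let $O$ be as in Theorem 2.3, and put $\Delta=\sup_\tau|\hat\omega O-\omega|$. Then $\Delta=O_P(\psi(T\lambda(F)))=o_P(1)$, and $O^\top\Gamma_i(\hat\omega)O$ is within $C\Delta$ of $\Gamma_i(\omega)$.

The spectral gap $\gamma$ gives $|O^\top\hat PO-P|\le C\Delta$ for small $\Delta$. The matrix $P$ is diagonal with distinct integer entries. Rounding therefore recovers its eigenvalues, and $|O^\top\hat O-\Pi|\le C\Delta$ for a signed permutation $\Pi$. Finally, $\hat\omega\hat O=(\hat\omega O)(O^\top\hat O)$. ∎

**Proof of Corollary 2.2.** By Lemma B.2, the event $[\hat f-f_{\omega,F}]_T\le c_T$ has probability tending to one uniformly. On this event $\omega\in\mathcal C_T$, and Lemma B.3 applies to every member of $\mathcal C_T$ with $M=2c_T$. ∎

**Proof of Proposition 2.2.** Take $\chi_l=1\{l\le p\}$. Part 1 of Assumption 2 is immediate.

By compactness, some fixed power $n_0$ of every companion matrix has operator norm at most $1/4$. For large $T$, products over $n_0$ consecutive dates then have norm at most $1/2$. The moving average weights thus decay geometrically, which gives the moment and dependence bounds. The difference $x_t-\tilde x_t(\tau)$ solves the same recursion, with a forcing term of $L^2$ norm $O(|\tau_{t'}-\tau|)$ at date $t'$. This gives part 2.

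Let $X$ stack $1$ and $p$ lags of $\tilde x_t(\tau)$. The spectral density is bounded below and the mean is bounded, so $E(v^\top X)^2\ge c$ for unit vectors $v$. Since $E\{(v^\top X)^2K^2\}\le C$, Cauchy–Schwarz gives $E\{(v^\top X)^2/K^2\}\ge c$.

Let $d_1$ and $d_2$ be the distances between two values of $(a,A_1,\ldots,A_p)$ and of $s$. The two components of $\pi$ then differ in $L^2$ by at least $cd_1$ and $cd_2-Cd_1$, respectively. This gives part 3. ∎

**Proof of Proposition 2.3.** Write one conditional variance as $h=c+\sum\alpha z^2$, summing over lags $l$ and coordinates. Put $h_i=c+\sum l^i\alpha z^2$. Then $|\nabla_\vartheta^ih|\le Ch_i$. Hölder's inequality gives $h_1^2\le hh_2$, $h_1h_2\le hh_3$ and $h_1^3\le h^2h_3$. Hence, for $i\le3$,
$$|\nabla_\vartheta^i\sqrt h|\le Ch_i/\sqrt h\le C\Big(\sqrt c+\sum l^i\sqrt\alpha\,|z|\Big)\le CK(z).$$
The triangle inequality shows that $\sqrt h$ is Lipschitz for $|\cdot|_\chi$. Finally, $|\nabla_\vartheta\alpha|\le C\chi_l^2$, so $\nabla_\vartheta h/K^2$ has Lipschitz constant at most $C\chi_l$ in lag $l$. ∎

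## Appendix B

### B.1 Preliminary Lemmas

**Lemma B.1.** *Under Assumptions 1 and 2, $|\check\theta-\theta(\tau_t)|=O_P(T^{-1/4})$, uniformly over the long blocks and the dates $t$ in each block.*

**Lemma B.2.** *Under Assumptions 1 and 2, $[\hat f-f_{\omega,F}]_T=O_P(1)$.*

**Lemma B.3.** *Let $(\omega,F),(\tilde\omega,\tilde F)\in\mathcal W\times\mathcal F$ satisfy $[f_{\omega,F}-f_{\tilde\omega,\tilde F}]_T\le M$, with $M\ge1$. For $T\ge T_0(m,k)$ there are $O,O_1\in\mathcal O$ such that*
$$\sup_\tau|\{\tilde\omega(\tau)O-\omega(\tau)\}e_j|\le CM\psi(T\lambda_j(F))\quad\text{for all }j,$$
$$\|U_{O_1}\tilde\varphi-\varphi\|_{(0)}\le C\{MT^{-1/2}+M^2\psi(T\lambda(F))^2\}.$$

### B.2 Proofs of Preliminary Lemmas

Let $\mu_t$ and $s_t$ be the true conditional mean and standard deviation in (1.1). Define the truncation error
$$r_t=|\mu_t-\mu(z^c_{t-1};\theta(\tau_t))|+|s_t-s(z^c_{t-1};\theta(\tau_t))|\le C\sum_{l\ge t}\chi_l|x_{t-l}|.$$
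Both $r_t$ and $K_t$ are determined by the shocks before $t$. Moreover,
$$\sum_t\|r_t\|_6\le C,\qquad\|K_t\|_6\le C.\tag{B.1}$$

**Proof of Lemma B.1.** Consider a long block starting at rescaled date $\tau^*$. Put $\theta^*=\theta(\tau^*)$, and let $\mathbb A$ denote the average over the block. All bounds below are uniform over blocks.

If each block carries a variable of $L^2$ norm $O(a)$, their maximum is $O_P(T^{1/8}a)$. In particular, block averages of martingale differences with bounded variance are uniformly $O_P(T^{-1/4})$.

The function $\pi_t(\vartheta)=\pi(z^c_{t-1};\vartheta)$ and its first three derivatives are bounded by constants. Write $Y_t=\pi_t(\theta^*)+\zeta_t+\varrho_t$, where $\zeta_t$ is $Y_t$ minus its conditional mean given the past. Then $\|\zeta_t\|_2\le C$ and $|\varrho_t|\le C(T^{-1/4}+r_t+r_t^2)$. With $N(\vartheta)=\mathbb A\,\zeta_t^\top\pi_t(\vartheta)$, the minimizing property and (B.1) give
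$$
\mathbb A|\pi_t(\check\theta)-\pi_t(\theta^*)|^2\le4\{N(\check\theta)-N(\theta^*)\}+O_P(T^{-1/2}).\tag{B.2}
$$

*The right side.* Both $\nabla N(\theta^*)$ and, for each fixed $\vartheta$, $\nabla^2N(\vartheta)$ are $O_P(T^{-1/4})$. The Lipschitz constant of $\nabla^2N$ is at most $C\mathbb A|\zeta_t|$. This is $O_P(1)$, because the conditional mean of $|\zeta_t|$ is at most $C(1+r_t^2)$. Finite nets then give $\sup_\vartheta|\nabla^2N|=o_P(1)$. With $\Delta=|\check\theta-\theta^*|$,
$$N(\check\theta)-N(\theta^*)\le O_P(T^{-1/4})\Delta+o_P(1)\Delta^2.$$

*The left side.* For a unit vector $v$, let
$$q(z;\vartheta,v)=\Big|\int_0^1\nabla_\vartheta\pi(z;\theta^*+a(\vartheta-\theta^*))\,v\,da\Big|^2.$$
This function is bounded and Lipschitz in all its arguments. By Assumption 2.2, $\mathbb A|z^c_{t-1}-\tilde z_{t-1}(\tau^*)|_\chi$ has $L^2$ norm $O(T^{-1/4})$. The process $q(\tilde z_t(\tau^*);\vartheta,v)$ has dependence coefficients with bounded sum, so its block average has standard deviation $O(T^{-3/8})$. Using finite nets again,
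$$\sup_{\vartheta,v}|\mathbb Aq(z^c_{t-1};\vartheta,v)-Eq(\tilde z_0(\tau^*);\vartheta,v)|=o_P(1).$$
Take $\vartheta=\check\theta$ and $v$ parallel to $\check\theta-\theta^*$. By Assumption 2.3, the left side of (B.2) is at least $\{L_1^{-1}-o_P(1)\}\Delta^2$. Hence $\Delta=O_P(T^{-1/4})$. ∎

**Proof of Lemma B.2.** Index the $J\asymp T^{1/3}$ short blocks by $b$. Their lengths are of order $n=T^{2/3}$. Let $\mathbb A_b$ be the average over block $b$.

Call an array $(Z_b)$ *negligible* if $n\sum_b\|Z_b\|^2=O_P(1)$. By Cauchy–Schwarz, the corresponding step function then has $[Z]_T=O_P(1)$. We show that, up to negligible terms, Step 2 removes the error of Step 1.

*(i) The residuals.* For $\delta=(a,d)\in\mathbb R^{2m}$, write $\delta\star x=a+x+d\odot x$. Then $y_t=\delta_t\star\eta_t$, where
$$\delta_t=\Big(\frac{\mu_t-\mu(z^c_{t-1};\check\theta)}{s(z^c_{t-1};\check\theta)},\ \frac{s_t-s(z^c_{t-1};\check\theta)}{s(z^c_{t-1};\check\theta)}\Big).$$
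Let $G_t$ stack the rows $-\nabla_\vartheta\mu_i/s_i$ and $-\nabla_\vartheta s_i/s_i$, evaluated at $(z^c_{t-1};\theta(\tau_t))$. It is determined by the past, and $|G_t|\le CK_t$. Put $\delta_t^0=G_t\{\check\theta-\theta(\tau_t)\}$. Taylor's formula and Lemma B.1 give, uniformly in $t$,
$$
|\delta_t^0|\le O_P(T^{-1/4})K_t,\qquad|\delta_t-\delta_t^0|\le O_P(1)(T^{-1/2}K_t^2+r_t).\tag{B.3}
$$
By (B.1), $\max_tK_t=O_P(T^{1/6})$ and $\max_tr_t=O_P(1)$. So $\max_t|\delta_t|=O_P(1)$.

*(ii) Four negligible arrays.* Let $\Xi$ denote either $\Phi$ or $\Lambda(x)=(x,(x\odot x-1)/2)$. Let $\dot\Xi(x)$ be the derivative of $\Xi(\delta\star x)$ at $\delta=0$. By (A.4), this derivative is $O(1+|x|^3)$. For bounded $\delta$, the Taylor remainder is $O(|\delta|^2(1+|x|^4))$. Put $D_t=E\dot\Xi(\eta_t)$ and $\bar D_b=\mathbb A_bD_t$. The following arrays are negligible.

(a) $\|\mathbb A_bX_t\|^2$, for independent centred $X_t$ with bounded second moments. Indeed,
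$$n\sum_b\|\mathbb A_bX_t\|^4\le n\Big(\sum_b\|\mathbb A_bX_t\|^2\Big)^2=O_P(J^2/n)=O_P(1).$$

(b) $|\mathbb A_b\delta_t^0|^2$. This follows from (B.3) and $E(\mathbb A_bK_t)^4\le C$.

(c) $\mathbb A_b\{\dot\Xi(\eta_t)-\bar D_b\}\delta_t^0$. Let $\theta_b$ be the true parameter at the start of the block. Split $\check\theta-\theta(\tau_t)$ into the block constant $\check\theta-\theta_b=O_P(T^{-1/4})$ and a deterministic term of order $T^{-1/3}$. The variables $\{\dot\Xi(\eta_t)-D_t\}G_t$ are martingale differences with bounded second moments. Their contribution to $n\sum_b\|\cdot\|^2$ is therefore $O_P(JT^{-1/2})$. Within a block $\|D_t-\bar D_b\|\le CT^{-1/3}$, which contributes $O_P(T^{-1/6})$.

(d) $\mathbb A_b(1+|\eta_t|^4)(T^{-1/2}K_t^2+r_t)$. For the second summand, $\sum_t(1+|\eta_t|^4)r_t=O_P(1)$. For the first, Burkholder's inequality gives
$$\sum_bE\big|\mathbb A_bK_t^2(|\eta_t|^4-E|\eta_t|^4)\big|^{3/2}\le CJn^{-1/2}\le C.$$
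So $\mathbb A_b(1+|\eta_t|^4)K_t^2\le C\mathbb A_bK_t^2+O_P(1)$ uniformly in $b$, and $E(\mathbb A_bK_t^2)^2\le C$. The same argument gives $\max_b\mathbb A_b|\eta_t|^4=O_P(1)$.

*(iii) Standardization.* Each coordinate of $\eta_t$ has mean zero and variance one, so $E\dot\Lambda(\eta_t)=I_{2m}$. By (c) and (d),
$$v_b:=\mathbb A_b\Lambda(y_t)=\mathbb A_b\Lambda(\eta_t)+\mathbb A_b\delta_t^0+\text{negligible}.$$
By (a) and (b), $|v_b|^2$ is negligible. In particular, $\max_b|v_b|=o_P(1)$. Step 2 sets $\hat\eta_t=\nu_b\star y_t$ with $\nu_b=-v_b+O(|v_b|^2)$. Consequently,
$$\hat\eta_t=\{\nu_b+\delta_t+O(|\nu_b||\delta_t|)\}\star\eta_t.$$

Now take $\Xi=\Phi$. Uniformly in $t$,
$$\Phi(\hat\eta_t)=\Phi(\eta_t)+\dot\Phi(\eta_t)(\nu_b+\delta_t^0)+O_P(1)(1+|\eta_t|^4)(|\nu_b|^2+T^{-1/2}K_t^2+r_t).$$
The block average of the remainder is negligible by (d). The product $\{\mathbb A_b\dot\Phi(\eta_t)-\bar D_b\}\nu_b$ is negligible, because the square of each factor is. Using (c), the two occurrences of $\mathbb A_b\delta_t^0$ cancel:
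$$
\mathbb A_b\Phi(\hat\eta_t)=\mathbb A_bf_{\omega,F}(\tau_t)+\mathbb A_b\xi_t+\text{negligible}.\tag{B.4}
$$
Here $\xi_t=\Phi(\eta_t)-E\Phi(\eta_t)-\bar D_b\Lambda(\eta_t)$. These elements of $\mathbb H$ are independent and centred, with $E\|\xi_t\|_{(2)}^3\le C$.

*(iv) Sums over intervals.* For each $l\ge0$ with $N_l=T2^{-l}\ge n/4$, split the sample into $2^l$ windows of nearly equal length. By (A.5), for large $x$, the probability that some partial sum within some level-$l$ window exceeds $x\sqrt{N_l(l+1)}$, for some $l$, is at most
$$\sum_l2^le^{-cx^2(l+1)}+Cx^{-3}\sum_lTN_l^{-3/2}.$$
The last sum is $O(Tn^{-3/2})=O(1)$. So the bound tends to zero as $x\to\infty$, uniformly in $T$.

A run of blocks containing $N$ dates meets a bounded number of windows of length comparable to $N$. Its sum of $\xi_t$ is therefore $O_P(\sqrt{N\log(eT/N)})$, uniformly over runs. An interval consists of one run and at most two partial blocks, and each partial block contributes a fraction of a full block sum. Thus the step function $\mathbb A_b\xi_t$ has $[\cdot]_T=O_P(1)$.

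Finally, $f_{\omega,F}$ is Lipschitz in $\mathbb H$ by (A.4). Replacing it by the step function $\mathbb A_bf_{\omega,F}(\tau_t)$ changes its integral over any interval by $O(T^{-2/3})$. Since $|I|\ge T^{-1/3}$, this contributes $O(1)$ to $[\cdot]_T$. The lemma follows from (B.4). ∎

**Proof of Lemma B.3.**

*(i) An exact equation.* Put
$$g=f_{\omega,F}-f_{\tilde\omega,\tilde F},\qquad R=\tilde\omega^{-1}\omega,\qquad W=R^{-1}R',\qquad V(\tau)=\int_0^\tau W.$$
The curves $R$ and $V$ have $k$ bounded derivatives, and $R^{-1}$ is bounded. Let
$$p=U_{\omega^{-1}}g=\varphi-U_{R^{-1}}\tilde\varphi.$$
By (A.1), $p'=\mathcal L_W(\varphi-p)$. Integrating gives
$$
\mathcal L_{V(\tau)}\varphi+p(0)=p(\tau)+\int_0^\tau\mathcal L_WU_{\omega^{-1}}g .\tag{B.5}
$$

*(ii) The integral term.* An interval shorter than $T^{-1/3}$ is the difference of two intervals with lengths in $[T^{-1/3},2T^{-1/3}]$. So, for $h\in[T^{-1/3},1]$ and every interval with $|I|\le h$,
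$$
\Big\|\int_Ig\Big\|_{(2)}\le Ch\,\sigma_h,\qquad\sigma_h:=M\sqrt{\frac{\log(e/h)}{Th}}.\tag{B.6}
$$
By (A.1) and (A.2), the operator $\mathcal L_WU_{\omega^{-1}}$ and its $\tau$-derivative are bounded from $\|\cdot\|_{(2)}$ to $\|\cdot\|_{(0)}$. This step uses $k\ge2$. Integrate by parts against $\int_0^\tau g$ and apply (B.6) with $h=1$. The integral in (B.5) then has $\|\cdot\|_{(0)}$ norm at most $CMT^{-1/2}\le C\sigma_h$. In the same way,
$$
\Big\|\int_0^1p\Big\|_{(0)}\le CMT^{-1/2}.\tag{B.7}
$$

*(iii) Smoothing.* For each $\tau$, choose an interval $I_\tau\subset[0,1]$ of length $h$ containing $\tau$. Let $\kappa_\tau$ be the polynomial of degree less than $k$ such that $\int_{I_\tau}\kappa_\tau q=q(\tau)$ for all polynomials $q$ of degree less than $k$. By scaling, $|\kappa_\tau|\le C/h$ and $|\kappa_\tau'|\le C/h^2$ on $I_\tau$.

Put $\bar V(\tau)=\int_{I_\tau}\kappa_\tau V$. Taylor's formula gives $|\bar V-V|\le Ch^k$. Integration by parts, (A.2) and (B.6) give
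$$\Big\|\int_{I_\tau}\kappa_\tau U_{\omega^{-1}}g\Big\|_{(0)}\le C\sigma_h.$$
Average (B.5) against $\kappa_\tau$ and against $\kappa_0$, and subtract. The constant $p(0)$ cancels, leaving
$$\|\mathcal L_{\bar V(\tau)-\bar V(0)}\varphi\|_{(0)}\le C\sigma_h.$$

If $T\lambda_j(F)\ge1$, take $h=\psi(T\lambda_j(F))^{1/k}$, which lies in $[T^{-1/3},1]$ for large $T$. By (A.3) and $V(0)=0$,
$$\sup_\tau|V(\tau)e_j|\le C\{h^k+\lambda_j(F)^{-1/2}\sigma_h\}\le CM\psi(T\lambda_j(F)).$$
If $T\lambda_j(F)<1$, the final bound is trivial. Since $R'=RV'$, integration by parts yields
$$R(\tau)-R(0)=R(\tau)V(\tau)-\int_0^\tau R'V.$$
Multiplying by $e_j$ on the right gives
$$
\sup_\tau|\{R(\tau)-R(0)\}e_j|\le CM\psi(T\lambda_j(F)).\tag{B.8}
$$

*(iv) The constant matrix.* The Hessian of $g(\tau)$ at zero is $\tilde\omega\tilde\omega^\top-\omega\omega^\top$. Average it against $\kappa_0$, with $h=\psi(T)^{1/k}$, and use (B.6). This gives
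$$|R(0)R(0)^\top-I_m|\le C(h^k+\sigma_h)\le CM\psi(T).$$
The orthogonal polar factor $O$ of $R(0)$ therefore satisfies $|R(0)-O|\le CM\psi(T)$. Also $\psi(T)\le C\psi(T\lambda_j(F))$, because $\lambda_j(F)\le C$. Since $\omega-\tilde\omega O=\tilde\omega(R-O)$, the first claim follows from (B.8).

*(v) The shock law.* Let $B=\int_0^1R^{-1}$. By (B.8), $\sup_\tau|R^{-1}-B|\le CM\psi(T\lambda(F))$. By (A.4), the map $X\mapsto U_X\tilde\varphi=E\Phi(X\tilde\varepsilon)$ has a bounded second derivative on bounded sets.

Expand this map around $B$ in (B.7). The linear term integrates to zero, so
$$\|\varphi-U_B\tilde\varphi\|_{(0)}\le C\{MT^{-1/2}+M^2\psi(T\lambda(F))^2\}.$$
Comparing Hessians at zero gives the same bound for $|BB^\top-I_m|$. Replacing $B$ by its orthogonal polar factor $O_1$ proves the second claim. ∎
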